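# Testing Infection Graphs of Any Degree Δ from One Snapshot: Order-Optimal Risk Exponents at Edge Rates O(1/Δ) and Most Outbreak Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disease spreads on one of two known weighted networks with $n$ vertices, both along edges and by spontaneous infection at rate 1. The infected set is observed once. We determine how well the networks can be told apart when they are undirected, have degrees at most $\Delta$, and have edge rates at most $M/\Delta$. The degree may be anywhere between $1$ and $n$, and no automorphisms are required. For all but $\varepsilon n$ outbreak sizes $k$, the optimal risk lies between $C^{-1}e^{-CD_k}$ and $Ce^{-D_k/C}$, where $C$ depends only on $M$ and $\varepsilon$. Here $D_k$ is the squared Frobenius distance between the rate matrices plus the squared distance between two deterministic mean-field profiles. A quadratic test attains the upper bound. For observation times in a fixed compact subset of $(0,\infty)$, the analogous lower bound always holds, and the upper bound holds away from boundedly many times. Finally, when the nonzero rates have order $1/\Delta$, an unknown network can be recovered from $O(\Delta^2\log n)$ independent snapshots taken at suitable times. Complete infection histories cannot improve this order in the worst case.

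## 1 Introduction

An outbreak can often be explained by more than one contact network, and the choice between them determines which interventions are sensible. The evidence may be only a list of the individuals infected on one day. Two questions follow: which pairs of networks can be distinguished from such a list, and by what test?

Milling et al. [10] studied these questions for single-source epidemics, comparing two graphs under an assumption that their neighborhoods are independent. Khim and Loh [8] allowed spontaneous infections. They gave a permutation test that needs no knowledge of the rates and is valid when the two automorphism groups multiply to the full symmetric group. Their risk bounds concern a star tested against a vertex-transitive graph, and close variants. For general pairs they gave a simulation test with Type I error control but no power guarantee, and they asked for more efficient methods.

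More is known for Ising models. Bresler and Nagaraj [3] found the one-sample threshold for testing a regular graph against a mean-field null. Dagan et al. [4] obtained one-sample Frobenius-norm guarantees for arbitrary interaction matrices with bounded absolute row sums. Both papers use the explicit Gibbs density, whereas the likelihood of an epidemic snapshot is an integral over hidden infection times. Work on reconstructing epidemic networks, with timestamps [11] or without reliable ones [1, 7], uses many outbreaks.

We study the simple hypothesis testing problem of [8] for every pair of networks with degrees at most $\Delta$ and edge rates $O(1/\Delta)$. This scaling includes bounded-degree graphs with any fixed rate. It also includes dense graphs on which contagion causes a constant fraction of the infections. At most outbreak sizes, the optimal risk exponent has order
$$
\|B^1-B^0\|_F^2+\|F^1-F^0\|^2 .
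$$
Here $B^i$ is the matrix of edge rates, and $F^i$ solves the usual mean-field differential equation, run until it reaches the observed size. The constants depend on neither $n$ nor $\Delta$. Unlike the permutation test of [8], our test takes the rates under both hypotheses as given.

The upper and lower bounds need different ideas.

For the upper bound, we must show that a change in the network is visible in the covariance of the snapshot. In a dense graph, indirect paths can contribute as much covariance as edges do, so cancellation is a concern. We show that the covariance extends to complex times and is Lipschitz there as a function of the network, in Frobenius norm and uniformly in the degree. Its first nonzero Taylor coefficient at time zero is the network itself. Jensen's formula then confines cancellation to the vicinity of boundedly many times.

For the lower bound, comparing complete histories is not enough. Section 4 gives two graphs whose histories can be distinguished with exponentially small error, although their snapshots at the end of those histories cannot be distinguished consistently. We construct a coupling that detaches some vertices from their neighbors' influence and reassigns their infection times. It hides the past mean-field differences while preserving the final infected set.

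Several of our tools are classical. The branching expansion combines duality [6] with Wild sums and interaction trees [5, 16]. The fluctuation estimates are of propagation-of-chaos type [14]. Lacker, Yeung and Zhou [9] prove related entropy bounds that compare a non-exchangeable system with a product measure; we need to compare two interacting systems with each other. The Gaussian averaging in Lemma 3 comes from the proof of the Hanson–Wright inequality [12]. Extrapolation to time zero has also been used in Hamiltonian learning [13].

Section 2 defines the model and the test, and Section 3 states the main results. Section 4 gives examples, Section 5 treats multiple outbreaks, and Section 6 lists open questions. The proofs are in the appendices.

## 2 Problem setup

### 2.1 Infection model

Let $V=\{1,\dots,n\}$. A *network* is a symmetric nonnegative $n\times n$ matrix $B$ with zero diagonal. For $1\le\Delta\le n$ and $M\ge1$, let $\mathfrak B(\Delta,M)$ be the set of networks that have at most $\Delta$ nonzero entries per row, each at most $M/\Delta$.

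The infection $X(t)\in\{0,1\}^V$ is the Markov process with $X(0)=0$ in which a susceptible vertex $v$ becomes permanently infected at rate
$$
h_v(X)=1+(BX)_v .
$$
When $B=\beta A$ for an adjacency matrix $A$, this is the stochastic spreading model of [8] without censoring.

Write $|x|=\sum_vx_v$. Let $P_t$ be the law of $X(t)$, and let $P_{(k)}$ be the law of the state when exactly $k$ vertices are infected. Let $m(t)=\mathbb EX(t)$, and let $\Sigma(t)$ be the covariance matrix of $X(t)$ with its diagonal set to zero. Unmarked vector norms are Euclidean, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

### 2.2 Hypothesis tests

We test $B=B^0$ against $B=B^1$, using superscripts to indicate the hypothesis. The *risk* of a test is the sum of its two error probabilities. The optimal risks at fixed size and at fixed time are
$$
R_k=\sum_x\min\{P^0_{(k)}(x),P^1_{(k)}(x)\},\qquad R(t)=\sum_x\min\{P^0_t(x),P^1_t(x)\}.
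$$
The fixed-size experiment, in which the time is unobserved, is the one considered in [8].

### 2.3 Mean-field profiles

The *mean-field profile* of $B$ (see, for example, [15]) is the solution of
$$
\dot F_v=(1-F_v)\bigl(1+(BF)_v\bigr),\qquad F(0)=0 .
$$
For $1\le k<n$, let $s_i$ be the time at which $\sum_vF^i_v(s_i)=k$. Put $H=B^1-B^0$, and define
$$
D_k=\|H\|_F^2+\|F^1(s_1)-F^0(s_0)\|^2,\qquad D(t)=\|H\|_F^2+\|F^1(t)-F^0(t)\|^2 .
$$

### 2.4 Test statistic

Given times $t_0,t_1$, set
$$
\mu=m^1(t_1)-m^0(t_0),\qquad \bar m=\tfrac12\bigl(m^0(t_0)+m^1(t_1)\bigr),\qquad g=\langle H,\Sigma^1(t_1)-\Sigma^0(t_0)\rangle .
$$
Our statistic is
$$
S(x)=\mu^\top(x-\bar m)+\operatorname{sgn}(g)\Bigl\{(x-\bar m)^\top H(x-\bar m)-\tfrac14\mu^\top H\mu-\tfrac12\langle H,\Sigma^0(t_0)+\Sigma^1(t_1)\rangle\Bigr\}.
$$
Its mean is $-\frac12(\|\mu\|^2+|g|)$ under $P^0_{t_0}$ and $+\frac12(\|\mu\|^2+|g|)$ under $P^1_{t_1}$.

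For $B^i=\beta_iA_i$ we have $x^\top Hx=2(\beta_1W_1-\beta_0W_0)$, where $W_i$ counts the edges of graph $i$ with both ends infected. The quadratic part of $S$ is therefore a centered version of the edges-within difference suggested in [8].

## 3 Main theoretical results

> **Algorithm 1: Quadratic test.**
>
> *Input:* networks $B^0,B^1$ and a snapshot $x$.
>
> 1. In the fixed-time experiment, set $t_0=t_1=t$. In the fixed-size experiment, choose $t_i$ so that $\sum_vm^i_v(t_i)=|x|$.
> 2. Reject the null hypothesis if and only if $S(x)>0$.

**Theorem 1 (fixed size).** *For every $M\ge1$ and $\varepsilon>0$ there is a constant $C=C(M,\varepsilon)$ with the following property. For all $n$, $\Delta$ and $B^0,B^1\in\mathfrak B(\Delta,M)$, all but at most $\varepsilon n$ values of $k\in\{1,\dots,n-1\}$ satisfy*
$$
C^{-1}e^{-CD_k}\ \le\ R_k\ \le\ \text{risk of Algorithm 1}\ \le\ Ce^{-D_k/C}.
$$

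Thus, outside the exceptional sizes, consistent testing is possible if and only if $D_k\to\infty$. When the time is observed, the exceptions can be described more precisely.

**Theorem 2 (fixed time).** *Let $M,T\ge1$ and $B^0,B^1\in\mathfrak B(\Delta,M)$.*

*(a) There is $C=C(M,T)$ such that every $t\in[1/T,T]$ satisfies*
$$
R(t)\ge\max\Bigl\{\tfrac12e^{-CD(t)},\ 1-C\sqrt{D(t)}\Bigr\}.
$$

*(b) There is a set $\mathcal T$ of at most $N(M,T)$ real numbers, depending on the two networks, with the following property. If $t\in[1/T,T]$ is at distance at least $\varepsilon$ from $\mathcal T$, then Algorithm 1 has risk at most $C'e^{-D(t)/C'}$, where $C'=C'(M,T,\varepsilon)$.*

**Remark 1 (computation).** The coefficients of $S$ are determined by first and second moments of a process that is easy to simulate. Polynomially many simulations determine them to any fixed inverse-polynomial accuracy, with failure probability $e^{-n}$. The proofs tolerate an additive error of $1$ in the statistic and in its margin, so the upper bounds are attained in randomized polynomial time.

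**Remark 2 (censoring).** Theorem 2 remains true if vertices are censored independently with a fixed known probability $q<1$, with $C'$ also depending on $q$. Appendix B.2 gives the modified test.

## 4 Examples and risk bounds

### 4.1 Regular graphs

If $B$ has constant row sums, then all coordinates of $F$ are equal. At size $k$ they all equal $k/n$. This gives the following.

**Corollary 1.** *If $B^0,B^1\in\mathfrak B(\Delta,M)$ each have constant row sums, then Theorem 1 holds with $D_k=\|B^1-B^0\|_F^2$. For two $d$-regular graphs with edge sets $\mathcal E_0,\mathcal E_1$ and a common rate $\beta\le M/d$, Theorems 1 and 2 hold with*
$$
D_k=D(t)=2\beta^2\,|\mathcal E_0\triangle\mathcal E_1| .
$$

For $\beta$ of order $1/d$, the threshold for consistent testing at most sizes is therefore $d^2$ differing edges. It does not depend on $n$, on expansion, or on how the differing edges are arranged.

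### 4.2 A snapshot can forget the network

Let $d$ be even and $\beta=1/d$. Let $\mathcal G_0$ be the disjoint union of $K_{d,d}$ and $K_{d/2,Ld}$, where $L$ is a large fixed integer. Denote by $U$ the vertex set of $K_{d,d}$, by $W$ the small side of the second component, and by $U'$ a set of $2d$ vertices on its large side. Obtain $\mathcal G_1$ by exchanging $U$ and $U'$. Both networks lie in $\mathfrak B(Ld,L)$.

The profile of $\mathcal G_0$ takes three values $F_U,F_{U'},F_W$, which do not depend on $d$. Counting edges gives
$$
D(t)=8+4d\,\bigl(F_U(t)-F_{U'}(t)\bigr)^2 .
$$
The difference $F_U-F_{U'}$ has the sign of $\int_0^t(F_U-F_W/2)$. This integral is positive for small $t$. It is negative at $t=1/4$ when $L$ is large, because $F_U(s)\le2s$ while $F_W(s)\to1$ as $L\to\infty$. Hence $D(t_*)=8$ at some time $t_*\in(0,1/4)$ that does not depend on $d$.

By Theorem 2(a), no test is consistent at time $t_*$ as $d\to\infty$, although the graphs differ in a constant fraction of their edges. By Theorem 2(b), suitable earlier snapshots have risk $e^{-\Omega(n)}$. The complete history up to $t_*$ does at least as well.

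## 5 Multiple infection spreads

Using a bounded number of observation times removes the exceptional times for all networks at once.

**Theorem 3.** *Fix $M\ge1$, $0<b\le M$, and a compact interval $I\subset(0,\infty)$ of positive length. There are times $t_1,\dots,t_J\in I$, real weights $w_1,\dots,w_J$, and constants $c,C>0$, depending only on $(b,M,I)$, such that the following holds for all $n\ge5$ and $\Delta$.*

*Let $B\in\mathfrak B(\Delta,M)$ be unknown, with nonzero entries at least $b/\Delta$. Let $\hat\Sigma(t_j)$ be the empirical covariance of $\lceil C\Delta^2\log n\rceil$ independent snapshots at time $t_j$. With probability at least $1-1/n$, the edges of $B$ are exactly the pairs $u\ne v$ with*
$$
\sum_jw_j\hat\Sigma_{uv}(t_j)>\frac b{2\Delta}.
$$
*Conversely, any procedure that recovers the edges of every such network with probability at least $1/2$ needs at least $c\Delta^2\log n$ independent outbreaks, even if it observes all infection times.*

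## 6 Discussion

The results leave three questions open.

First, we do not know whether the exceptional sizes in Theorem 1, or the set $\mathcal T$ in Theorem 2, can be removed.

Second, the exceptional sets depend on the pair of networks. Our single-snapshot upper bounds therefore do not extend automatically to composite hypotheses with unknown rates.

Third, the assumption on the rates excludes hubs with strong edges, such as a large star with fixed $\beta$. It also excludes the single-source limit. We have not optimized the dependence of the constants on $M$, and a different formula may be needed when $M$ grows.

## Appendix A Organization and supporting results

This appendix states three lemmas and two propositions. Appendix B proves Proposition 1 and the theorems, Appendix C proves Proposition 2, and Appendix D proves the lemmas.

Constants $c,C>0$ may depend on $M$, $T$ and, where it appears, $\varepsilon$. They never depend on $n$, $\Delta$ or the networks. Put
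$$
\Lambda=1+M,\qquad \delta=\|H\|_F,\qquad \rho_v=\sum_u|H_{vu}| .
$$
The case $\delta=0$ is trivial, so assume $\delta>0$. We have $1\le h_v\le\Lambda$ and
$$
\rho_v\le2M,\qquad \|\rho\|\le\delta\sqrt{2\Delta},\qquad \delta\sqrt\Delta\le2M\sqrt n. \tag{1}
$$

Let $p_i(t)=n^{-1}\sum_vm^i_v(t)$. A *clock* $\sigma$ is either the identity or the *matching clock* $p_1^{-1}\circ p_0$. Write $\mu(t)$, $g(t)$ and $S_t$ for the objects of Section 2.4 at the times $(t_0,t_1)=(t,\sigma(t))$, and set
$$
\mathcal D(t)=\delta^2+\|\mu(t)\|^2\le Cn .
$$

**Lemma 1.** *Let $e=F-m$. There is a bounded convex complex neighborhood $\Omega$ of $[0,\Lambda T]$, depending only on $M$ and $T$, on which $F$, $e$ and $\Sigma$ extend holomorphically and satisfy*
$$
|F_u|\le C,\qquad |e_u|\le C/\Delta,\qquad |\Sigma_{uv}|\le C/\Delta,\qquad \|\Sigma\|_F\le C\sqrt{n/\Delta},
$$
$$
\|F^1-F^0\|\le C\delta\sqrt\Delta,\qquad \|e^1-e^0\|\le C\delta,\qquad \|\Sigma^1-\Sigma^0\|_F\le C\delta .
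$$
*Moreover, $\Sigma(t)=t^2B+O(t^3)$ as $t\to0$.*

**Lemma 2.** *For either clock and all $t\in[0,T]$, the following hold.*

*(i) $t/\Lambda\le\sigma(t)\le\Lambda t$, $\ c\le\sigma'(t)\le C$, and $|\sigma(t)-t|\le C\delta\sqrt{\Delta/n}$.*

*(ii) $\|\mu(t)-F^1(\sigma(t))+F^0(t)\|\le C\delta$ and $\|\mu'(t)\|\le C\delta\sqrt\Delta\le C\sqrt n$.*

*(iii) There is a set $\mathcal T$ of at most $N(M,T)$ real numbers, independent of $t$, such that*
$$
|g(t)|\ge c\,\delta^2t^2\min\{1,\operatorname{dist}(t,\mathcal T)\}^N .
$$

*(iv) Take the matching clock, and suppose that $k\le(1-e^{-T})n$ and $|p_0(t)-k/n|\le L/\sqrt\Delta$. Then $\mathcal D(t)/D_k$ is bounded above and below by positive constants depending only on $M,T,L$.*

**Lemma 3.** *Under either network, let $Z=X(t)-m(t)$ with $t\le\Lambda T$. For all $a\in\mathbb R^n$ and $|\theta|\le c$,*
$$
\mathbb Ee^{a^\top Z}\le e^{C\|a\|^2},\qquad \mathbb Ee^{|\theta|\|HZ\|^2}\le e^{C|\theta|\delta^2},\qquad \mathbb Ee^{\theta(Z^\top HZ-\langle H,\Sigma(t)\rangle)}\le e^{C\theta^2\delta^2}.
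$$

Call a time $s\in[1/T,T]$ *$\varepsilon$-good* if $\operatorname{dist}(s,\mathcal T)\ge\varepsilon$.

**Proposition 1.** *There is $\eta=\eta(M,T,\varepsilon)>0$ such that the following holds for every $t\in[1/T,T]$. With $P^0_t$-probability at least $1-Ce^{-c\mathcal D(t)}$, we have $S_s(X)<0$ simultaneously for all $\varepsilon$-good $s$ with $|s-t|\le\eta\sqrt{\mathcal D(t)/n}$. The same holds under $P^1_{\sigma(t)}$ with $S_s(X)>0$.*

**Proposition 2.** *There is an infection process $(\tilde X(t))_{t\ge0}$, started from $0$, in which every susceptible vertex has infection intensity in $[1,\Lambda]$, and whose marginal laws $Q_t$ have the following properties. For all $t\in[1/T,T]$,*
$$
\mathrm{KL}(Q_t\|P^0_t)+\mathrm{KL}(Q_t\|P^1_{\sigma(t)})\le C\mathcal D(t),\qquad \mathbb E\bigl(|\tilde X(t)|/n-p_0(t)\bigr)^2\le C/\Delta .
$$

## Appendix B Proofs of main theorems

### B.1 Proof of Proposition 1

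We work under $P^0_t$. The other case is symmetric, since $\sigma'\le C$. Write $\mathcal D=\mathcal D(t)$, $Z=X-m^0(t)$ and $w=m^0(t)-m^0(s)$. Substituting $X-\bar m=Z+w-\mu(s)/2$ gives
$$
\begin{aligned}
S_s(X)={}&-\tfrac12\bigl(\|\mu(s)\|^2+|g(s)|\bigr)+\mu(s)^\top(Z+w)\\
&+\operatorname{sgn}(g(s))\bigl\{(Z+w)^\top H(Z+w)-\mu(s)^\top H(Z+w)-\langle H,\Sigma^0(s)\rangle\bigr\}.
\end{aligned}\tag{2}
$$
For $s$ in the stated window, Lemmas 1 and 2 and Cauchy's estimates give
$$
\|w\|+\|\mu(s)-\mu(t)\|+\|\Sigma^0(s)-\Sigma^0(t)\|_F\le C\eta\sqrt{\mathcal D}.
$$
If $s$ is $\varepsilon$-good and $\eta$ is small, Lemma 2(iii) shows that the first term of (2) is at most $-c_1\mathcal D$. The constant $c_1>0$ does not depend on $\eta$.

By Lemma 3, outside an event of probability $Ce^{-c\eta^2\mathcal D}$,
$$
|Z^\top HZ-\langle H,\Sigma^0(t)\rangle|\le\eta\mathcal D,\qquad \|HZ\|\le C\sqrt{\mathcal D},\qquad \sup_s\bigl(|\mu(s)^\top Z|+|\mu(s)^\top HZ|\bigr)\le\eta\mathcal D .
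$$
For the last bound, use $\sup_s|\mu(s)^\top Z|\le|\mu(t)^\top Z|+\int|\mu'(r)^\top Z|\,dr$, where the integral is over the window. The right side has sub-Gaussian norm at most $C\sqrt{\mathcal D}$. The same argument applies to $H\mu$, since $\|H\|_{\rm op}\le2M$.

When these bounds hold, the remaining terms of (2) total at most $C\eta\mathcal D$. Choose $\eta<c_1/C$. ∎

### B.2 Proof of Theorem 2 and Remark 2

Take the identity clock. By Lemma 2(ii), $\mathcal D(t)$ and $D(t)$ are comparable. Part (b) is Proposition 1 with $s=t$.

For part (a), let $\mathcal J\le CD(t)$ be the sum of the two divergences in Proposition 2. Pinsker's inequality and the triangle inequality give $1-R(t)\le\sqrt{\mathcal J}$. Jensen's inequality under $Q_t$ gives $\sum_x\sqrt{P^0_t(x)P^1_t(x)}\ge e^{-\mathcal J/2}$. By Cauchy–Schwarz, $R(t)$ is at least half the square of this sum.

Censoring cannot decrease the optimal risk, so part (a) persists. For part (b), apply $S$ to the vector $\hat X$ that equals $X_v/(1-q)$ at uncensored vertices and $0$ elsewhere. Given $X$, the coordinates of $\xi=\hat X-X$ are independent, centered and bounded, and
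$$
S(\hat X)-S(X)=\bigl(\mu+2\operatorname{sgn}(g)H(X-\bar m)\bigr)^\top\xi+\operatorname{sgn}(g)\,\xi^\top H\xi .
$$
When the bounds in B.1 hold, the linear coefficient has norm at most $C\sqrt{\mathcal D}$. The matrix $H$ has zero diagonal. The inequalities of Hoeffding and Hanson–Wright [12] therefore bound the difference by $\eta\mathcal D$, with probability at least $1-Ce^{-c\mathcal D}$. ∎

### B.3 Proof of Theorem 1

It suffices to allow $6\varepsilon n$ exceptions. We may assume that $n$ exceeds a constant depending on $M$ and $\varepsilon$, because for bounded $n$ the quantity $D_k$ is bounded and $R_k$ is bounded below. Discard the sizes outside $[\varepsilon n,(1-\varepsilon)n]$.

Take the matching clock, and define $t_k$ by $p_0(t_k)=k/n$. Algorithm 1 then uses $S_{t_k}$.

The expected time spent in a state equals the probability of visiting it divided by its exit rate. Hence, for $|x|=k\le(1-\varepsilon)n$,
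$$
\varepsilon n\int_0^\infty P_t(x)\,dt\ \le\ P_{(k)}(x)\ \le\ \Lambda n\int_0^\infty P_t(x)\,dt. \tag{3}
$$
Comparison with independent infections at rates $\Lambda$ and $1$ gives
$$
P_t(|X|\ge\varepsilon n)\le2^n(\Lambda t)^{\varepsilon n},\qquad P_t(|X|\le(1-\varepsilon)n)\le2^ne^{-t\varepsilon n}.
$$
The same bounds hold for $Q_t$. We can therefore fix $T=T(M,\varepsilon)\ge\max\{\Lambda/\varepsilon,\log(1/\varepsilon)\}$ such that, for each of the three processes,
$$
\int_{t\notin[\Lambda/T,\,T/\Lambda]}\mathbb P\bigl(\varepsilon n\le|X(t)|\le(1-\varepsilon)n\bigr)\,dt\le e^{-n}. \tag{4}
$$
All the times $t_k$ under consideration lie in $[1/T,T]$.

*Upper bound.* Let $\mathcal K$ be the set of remaining sizes $k$ for which $t_k$ is $\varepsilon/(2\Lambda N)$-good. Since $p_0'\le\Lambda$, this excludes at most $\varepsilon n+N\le2\varepsilon n$ further sizes.

Let $\alpha_k$ be the Type I error at size $k$. For $\theta>0$, inequality (3) gives
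$$
\sum_{k\in\mathcal K}e^{\theta\mathcal D(t_k)}\alpha_k\le\Lambda n\int_0^\infty\mathbb E_{P^0_t}\Bigl[e^{\theta\mathcal D(t_{|X|})};\ |X|\in\mathcal K,\ S_{t_{|X|}}(X)>0\Bigr]dt. \tag{5}
$$

Fix $t\in[1/T,T]$, and let $\zeta=\bigl||X|-np_0(t)\bigr|/\sqrt n$. By Lemma 3, $\zeta$ has bounded sub-Gaussian norm. When $|X|\in\mathcal K$,
$$
|t_{|X|}-t|\le C\zeta/\sqrt n,\qquad \mathcal D(t_{|X|})\le2\mathcal D(t)+C\zeta^2 .
$$
The first inequality and Proposition 1 show that the event in (5) has probability at most $Ce^{-c\mathcal D(t)}$. The second inequality and Cauchy–Schwarz then bound the integrand by $C$, if $\theta$ is a small enough constant. The remaining times contribute at most $C$, by (4) and $\mathcal D\le Cn$.

Thus the sum in (5) is at most $Cn$. The same argument applies to Type II errors after the change of variable $t\mapsto\sigma(t)$. By Markov's inequality, the risk is at most $Ce^{-\theta\mathcal D(t_k)}$ for all but $\varepsilon n$ sizes in $\mathcal K$. Lemma 2(iv) gives $\mathcal D(t_k)\ge cD_k$.

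*Lower bound.* Put $\underline P_t=\min\{P^0_t,P^1_{\sigma(t)}\}$. By (3) and $\sigma'\ge c$,
$$
R_k\ge cn\int_{1/T}^T\sum_{|x|=k}\underline P_t(x)\,dt. \tag{6}
$$
For $t\in[1/T,T]$, call the pair $(t,x)$ *typical* if
$$
\underline P_t(x)\ge e^{-L(1+\mathcal D(t))}Q_t(x)\qquad\text{and}\qquad \bigl||x|/n-p_0(t)\bigr|\le L/\sqrt\Delta .
$$
Recall that $\mathbb E_Q\log^+(Q/P)\le\mathrm{KL}(Q\|P)+1$. By Proposition 2 and Markov's inequality, the atypical pairs have mass at most $C/L$ under the measure $Q_t(x)\,dt$. Fix $L$ so that this mass is at most $\varepsilon/(4\Lambda)$.

Let $\mathcal K'$ be any set of at least $\varepsilon n$ sizes in $[\varepsilon n,(1-\varepsilon)n]$. The process $\tilde X$ spends expected time at least $1/(\Lambda n)$ at each size. Together with (4), this shows that the typical pairs with $|x|\in\mathcal K'$ have mass at least $\varepsilon/(2\Lambda)$. Some $k\in\mathcal K'$ therefore carries typical mass at least $\varepsilon/(2\Lambda n)$.

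For this $k$, inequality (6) and Lemma 2(iv) give $R_k\ge ce^{-CD_k}$, with constants independent of $\mathcal K'$. So fewer than $\varepsilon n$ of the sizes under consideration violate this bound. ∎

### B.4 Proof of Theorem 3

Take $T\ge1$ with $I\subset[0,T]$. Consider the Hilbert space of square-integrable holomorphic functions on the domain $\Omega$ of Lemma 1. Point evaluations and the functional $f\mapsto f''(0)/2$ are continuous on this space. By the identity theorem, evaluations at points of $I$ span a dense subspace of its dual.

The functions $\Delta\Sigma_{uv}$ have uniformly bounded norm, and $\Sigma_{uv}''(0)/2=B_{uv}$. There are therefore times $t_j\in I$ and weights $w_j$, depending only on $(b,M,I)$, such that
$$
\Bigl|\sum_jw_j\Sigma_{uv}(t_j)-B_{uv}\Bigr|\le\frac b{8\Delta}
$$
for all $B\in\mathfrak B(\Delta,M)$ and $u\ne v$. Taking real parts makes the weights real.

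Apply Hoeffding's inequality to the empirical means of all $X_u$ and $X_uX_v$. With probability at least $1-1/n$, every weighted sum has sampling error at most $b/(8\Delta)$. This proves the first assertion.

For the converse, consider the $\binom n2$ networks consisting of one edge of rate $M/\Delta$. Each vertex remains susceptible for expected time at most $1$. By (7) below, the divergence of one complete history from a history on the empty network is at most $2M^2/\Delta^2$. Fano's inequality gives the claim. ∎

## Appendix C Proof of Proposition 2

We use two standard facts about counting processes [2]. First, on passing to a smaller filtration to which the process is adapted, its intensity is replaced by its conditional expectation. Second, suppose that an infection process $Y$ has intensities $\lambda_v$ in its own filtration, and let $P$ be the law of a process with bounded rates $h_v\ge c$. Then, on $[0,t]$,
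$$
\mathrm{KL}(\operatorname{Law}Y\|P)=\mathbb E\sum_v\int_0^t(1-Y_v)\Bigl(\lambda_v\log\frac{\lambda_v}{h_v}-\lambda_v+h_v\Bigr)\le C\,\mathbb E\sum_v\int_0^t(1-Y_v)(\lambda_v-h_v)^2, \tag{7}
$$
where $h_v=h_v(Y)$.

In this appendix $B=B^0$, $F=F^0$, $h=h^0$ and $\bar h=1+BF$.

### C.1 The coupling

Fix $t\in[1/T,T]$, and let $\omega=\sigma(t)/t$. Running the alternative process at speed $\omega$ gives the rates $\omega+B^*x$, where $B^*=\omega B^1$. Its profile is $F^*(s)=F^1(\omega s)$, and its law at time $t$ is $P^1_{\sigma(t)}$. Lemma 2(i) and $\|B^1\|_F\le M\sqrt{n/\Delta}$ give
$$
\|B^*-B\|_F\le C\delta. \tag{8}
$$
On $[0,t]$, define
$$
\Phi_v(s)=(1+\vartheta_v)F^*_v(s),\qquad 1+\vartheta_v=F_v(t)/F^*_v(t).
$$
Then $\Phi(t)=F(t)$, and Lemma 2(ii) gives $\|\vartheta\|^2\le C\mathcal D(t)$. The functions $\dot F_v$, $\dot\Phi_v$, $1-\Phi_v$ and $1-F^*_v$ all take values in $[c,C]$.

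Gronwall's inequality gives $|F^1-F^0|\le Te^{TB}\rho$ coordinatewise on $[0,T]$. Put
$$
r=(I+B)e^{TB}\rho+\delta\sqrt{\Delta/n}\;\mathbf 1 .
$$
The differential equations and Lemma 2(i) give $|F^*_v-F_v|+|\dot F^*_v-\dot F_v|\le Cr_v$. Consequently $|\dot\Phi_v/\dot F_v-1|\le C_0r_v$, with $C_0$ independent of $t$. Set
$$
\gamma_v=\min\{1,2C_0r_v\},\qquad f_v=\dot F_v+(\dot\Phi_v-\dot F_v)/\gamma_v .
$$
Then $c\le f_v\le C$ and $\int_0^tf_v=F_v(t)$. By (1),
$$
\|\gamma\|^2\le C\Delta\delta^2. \tag{9}
$$

Independently declare each vertex $v$ *loose* with probability $\gamma_v$, and *tied* otherwise. Let $\ell_v$ be the indicator that $v$ is loose. In the process $\tilde X$, a loose vertex is infected at the deterministic rate $\bar h_v(s)$, and a tied vertex at rate $h_v(\tilde X)$. This process does not depend on $t$.

Let $\tau_v$ be the infection time of $v$ in $\tilde X$, set to $\infty$ if it exceeds $t$. If $v$ is loose and $\tau_v<\infty$, draw $\tau'_v\in[0,t]$ independently with density proportional to $f_v$. Otherwise put $\tau'_v=\tau_v$. Define $Y_v(s)=\mathbf 1\{\tau'_v\le s\}$, so that
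$$
Y(t)=\tilde X(t).
$$
We will show that $\tilde X$ is close to the null process and that $Y$ is close to the rescaled alternative.

Let $\mathbb Q$ be the joint law of the variables $W_v=(\ell_v,\tau_v,\tau'_v)$. Let $\pi_v$ be the law that $W_v$ would have if $v$ were infected at rate $\bar h_v$ regardless of its type. Under $\pi_v$, the time $\tau_v$ has distribution function $F_v$. The time $\tau'_v$ has density $(1-\gamma_v)\dot F_v+\gamma_vf_v=\dot\Phi_v$ on $[0,t]$.

### C.2 Fluctuations of sums

We claim that for functions with $|\psi_u|\le a_u$, and for fixed $p\ge2$,
$$
\Bigl\|\sum_u\bigl(\psi_u(W_u)-\pi_u\psi_u\bigr)\Bigr\|_{L^p(\mathbb Q)}\le C_p\bigl(\|a\|+\|a\|_1/\sqrt\Delta\bigr). \tag{10}
$$

Split each summand into three increments, using its conditional expectations under $\pi_u$ given $\ell_u$ and given $(\ell_u,\tau_u)$. The first increments are independent and centered. The last increments are independent and centered given all the types and all the $\tau_u$. These two sums contribute at most $C_p\|a\|$.

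The middle increment equals
$$
\int_0^tb_u(s)\bigl(d\tilde X_u-(1-\tilde X_u)\bar h_u\,ds\bigr),
$$
where
$$
b_u(s)=\pi_u[\psi_u\mid\ell_u,\tau_u=s]-\pi_u[\psi_u\mid\ell_u,\tau_u>s],\qquad |b_u|\le2a_u .
$$
The sum of these increments is a martingale plus a drift. Each vertex jumps at most once, so the martingale has quadratic variation at most $4\|a\|^2$. The drift has $L^p$ norm at most $2\|a\|_1\int_0^t\chi$, where
$$
\chi(s)=\max_v\|h_v(\tilde X(s))-\bar h_v(s)\|_{L^p}.
$$

Apply this decomposition to $\psi_u=B_{vu}\mathbf 1\{\tau_u\le s\}$, for which $b_u$ vanishes after time $s$. The Burkholder–Davis–Gundy inequality gives $\chi(s)\le C_p/\sqrt\Delta+2M\int_0^s\chi$. Hence
$$
\chi(s)\le C_p/\sqrt\Delta, \tag{11}
$$
and (10) follows.

Now take $\psi_u=\mathbf 1\{\tau_u\le t\}/n$ in (10), and use $\Delta\le n$ and $|e_u|\le C/\Delta$. This proves the second assertion of the proposition.

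### C.3 Comparison with the null

Given the types, the likelihood of a path of $\tilde X$ is a product over vertices, and the factor for $v$ involves only the type of $v$. On $\{\tilde X_v(s)=0\}$, the conditional probability that $v$ is loose, given the path up to time $s$, is therefore
$$
\frac{\gamma_ve^{-\int_0^s\bar h_v}}{\gamma_ve^{-\int_0^s\bar h_v}+(1-\gamma_v)e^{-\int_0^sh_v}}\le C\gamma_v .
$$
So the intensity of $\tilde X_v$ in the filtration of $\tilde X$ differs from $h_v$ by at most $C\gamma_v|h_v-\bar h_v|$. By (7), (9), (11) and data processing,
$$
\mathrm{KL}(Q_t\|P^0_t)\le C\|\gamma\|^2/\Delta\le C\delta^2 .
$$

### C.4 Conditioning on the reassigned history

Fix $s\le t$, and let $\mathcal Y$ be generated by $Y$ on $[0,s]$. From now on, $O(x)$ denotes a random variable with $L^2(\mathbb Q)$ norm at most $Cx$.

For a function $\xi$ of $W_u$, let $\hat\xi$ be its conditional expectation under $\pi_u$ given $Y_u$ on $[0,s]$. Call $\xi$ *small* if $\widehat{|\xi|}\le C\gamma_u$. We claim that every small $\xi$ satisfies
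$$
\mathbb E_{\mathbb Q}[\xi\mid\mathcal Y]=\hat\xi+O\bigl(\gamma_u/\sqrt\Delta\bigr),\qquad \mathbb E_{\mathbb Q}\bigl[\xi\,(h_u(\tilde X(s))-\bar h_u(s))\mid\mathcal Y\bigr]=O\bigl(\gamma_u/\sqrt\Delta\bigr). \tag{12}
$$

The proof is a cavity argument. Let $\mathbb Q^u$ be the law of the system in which $u$ always has rate $\bar h_u$, and $\tilde X_u$ is replaced by $F_u$ in the rates of all other vertices. Write $\mathbb E^u$ for its expectation. Under $\mathbb Q^u$, the variable $W_u$ has law $\pi_u$ and is independent of the rest, so $\mathbb E^u[\xi\mid\mathcal Y]=\hat\xi$. The proof of (11) applies unchanged to this system.

Let $\mathcal L=d\mathbb Q/d\mathbb Q^u$. We first show that for fixed $p\ge2$, uniformly in $W_u$,
$$
\mathbb E^u\bigl[|\mathcal L-1|^p\mid W_u\bigr]\le C_p\Delta^{-p/2},\qquad \mathbb E^u\bigl[\mathcal L^{\pm p}\mid W_u\bigr]\le C_p. \tag{13}
$$

Write $\mathcal L=\mathcal L'\mathcal L''$, separating the factor for $u$ from the others. If $u$ is loose, then $\mathcal L'=1$. If $u$ is tied, then
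$$
\mathcal L'=\bigl((h_u/\bar h_u)(\tau_u)\bigr)^{\mathbf 1\{\tau_u\le t\}}\exp\Bigl(-\int_0^{\tau_u\wedge t}(h_u-\bar h_u)\Bigr).
$$
This factor is bounded above and below. It satisfies (13) by (11), because $h_u$ is independent of $W_u$ under $\mathbb Q^u$.

Given $W_u$, the factor $\mathcal L''$ is the Girsanov exponential for changing the rate of each vertex $w$ by at most $B_{wu}$, with both rates in $[1,\Lambda]$. Since $\sum_wB_{wu}^2\le M^2/\Delta$, each of its positive and negative moments is bounded. Its driving martingale has quadratic variation at most $M^2/\Delta$. The inequalities of Burkholder–Davis–Gundy and Doob then give (13) for $\mathcal L''$, and Hölder's inequality gives it for $\mathcal L$.

Now let $\xi$ be small, let $\zeta$ satisfy $\mathbb E^u[\zeta^4\mid W_u]\le C/\Delta^2$, and put $U=\mathbb E^u[\xi\zeta\mid\mathcal Y]$. Conditional Hölder gives
$$
U^4\le(C\gamma_u)^3\,\mathbb E^u\bigl[|\xi|\zeta^4\mid\mathcal Y\bigr],
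$$
so $\mathbb E^uU^4\le C\gamma_u^4/\Delta^2$. With $\bar{\mathcal L}=\mathbb E^u[\mathcal L\mid\mathcal Y]$, we obtain
$$
\mathbb E_{\mathbb Q}(U/\bar{\mathcal L})^2=\mathbb E^u[U^2/\bar{\mathcal L}]\le(\mathbb E^uU^4)^{1/2}(\mathbb E^u\mathcal L^{-2})^{1/2}\le C\gamma_u^2/\Delta .
$$
By Bayes' formula, the first part of (12) is this bound with the small function $\xi-\hat\xi$ and $\zeta=\mathcal L-1$. The second part is this bound with $\xi$ and $\zeta=(h_u-\bar h_u)\mathcal L$.

### C.5 Comparison with the alternative

Consider the filtration generated by the types and both histories. In it, a vertex with $Y_v(s)=0$ has intensity
$$
(1-\ell_v)h_v(\tilde X(s))+\nu_v(s).
$$
Here $\nu_v$ is the intensity of $\tau'_v$ for a loose vertex, and it is zero for a tied vertex and after $\tau'_v$. A loose vertex draws its two times independently of all the other driving randomness. Thus $\nu_v(s)$ is a function of $W_v$, and it is the same function under $\mathbb Q$ and under $\pi_v$.

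The functions $\ell_v$, $\nu_v(s)$ and $\Xi_v=Y_v(s)-\tilde X_v(s)$ are small, for the following reasons.

- If $\tau'_v\le s$, then $\hat\ell_v=\gamma_v(f_v/\dot\Phi_v)(\tau'_v)$. Otherwise $\hat\ell_v\le\gamma_v/(1-\Phi_v(s))$.
- On $\{Y_v(s)=0\}$, we have $\hat\nu_v=\gamma_vf_v(s)/(1-\Phi_v(s))$.
- We have $|\Xi_v|\le\ell_v$.

On $\{Y_v(s)=0\}$, the intensity of $Y_v$ in the filtration of $Y$ is
$$
\lambda_v=\mathbb E_{\mathbb Q}[h_v(\tilde X)\mid\mathcal Y]+\mathbb E_{\mathbb Q}[\nu_v-\ell_v\bar h_v\mid\mathcal Y]-\mathbb E_{\mathbb Q}[\ell_v(h_v(\tilde X)-\bar h_v)\mid\mathcal Y].
$$

Let $\kappa_v=\dot\Phi_v/(1-\Phi_v)$ be the hazard rate of $\tau'_v$ under $\pi_v$. On $\{Y_v(s)=0\}$ we have $\kappa_v=(1-\hat\ell_v)\bar h_v+\hat\nu_v$. By (12), the last two terms of $\lambda_v$ sum to $\kappa_v-\bar h_v+O(\gamma_v/\sqrt\Delta)$.

For the first term, write $h_v(\tilde X)=1+(BY)_v-(B\Xi)_v$. By (12),
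$$
\mathbb E_{\mathbb Q}[(B\Xi)_v\mid\mathcal Y]=\sum_uB_{vu}\hat\Xi_u+O\bigl((B\gamma)_v/\sqrt\Delta\bigr).
$$
Each $\hat\Xi_u$ is a function of $W_u$, bounded by $C\gamma_u$, with $\pi_u$-mean $\Phi_u(s)-F_u(s)$. By (10), the right side equals $(B(\Phi-F))_v+O(\epsilon_v)$, where
$$
\epsilon_v=\frac{\gamma_v+(B\gamma)_v}{\sqrt\Delta}+\Bigl(\sum_uB_{vu}^2\gamma_u^2\Bigr)^{1/2},\qquad \sum_v\epsilon_v^2\le\frac{C\|\gamma\|^2}\Delta\le C\delta^2 .
$$

Since $\bar h=1+BF$, we conclude that $\lambda_v=\kappa_v+(B(Y-\Phi))_v+O(\epsilon_v)$. Subtracting the alternative rate gives
$$
\lambda_v-\omega-(B^*Y)_v=\bigl[\kappa_v-\omega-(B^*\Phi)_v\bigr]+\bigl((B-B^*)(Y-\Phi)\bigr)_v+O(\epsilon_v).
$$

We have $\dot F^*_v/(1-F^*_v)=\omega+(B^*F^*)_v$. The bracket is therefore at most $C(|\vartheta_v|+(B^*|\vartheta|)_v)$ in absolute value, and its squares sum to at most $C\mathcal D(t)$.

Each row of $B-B^*$ has at most $2\Delta$ nonzero entries. By (10) and (8), the squared $L^2$ norms of the second term sum to at most $C\delta^2$.

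Now (7), data processing and $Y(t)=\tilde X(t)$ give $\mathrm{KL}(Q_t\|P^1_{\sigma(t)})\le C\mathcal D(t)$. ∎

## Appendix D Proofs of supporting lemmas

### D.1 A branching representation

Start with one root, or with two roots carrying distinct labels in $V$. Every particle gives birth at rate $\Lambda$. A child of a particle labeled $a\in V$ receives

- the label $w\in V$ with probability $K_{aw}=B_{aw}/\Lambda$,
- the label $\dagger$ with probability $1/\Lambda$,
- the label $*$ otherwise.

Children of particles labeled $\dagger$ or $*$ receive $*$. The matrix $K$ is symmetric and substochastic, with entries at most $1/\Delta$.

Examine the particles in order of birth. A particle is *active* if its label is in $V$, it is a root or has an active parent, and no earlier active particle has the same label. For $x\in\{0,1\}^V$, let $\varphi_x$ be the indicator that, by time $t$, no active particle has a child labeled $\dagger$ or carries a label infected in $x$.

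The generator of the infection maps $\chi_A(x)=\prod_{a\in A}(1-x_a)$ to
$$
-|A|\chi_A+\sum_{a\in A}\sum_wB_{aw}(\chi_{A\cup\{w\}}-\chi_A).
$$
As an operator in $A$, this is the generator of the set of active labels, killed at rate $|A|$. Hence $\mathbb E\varphi_x$ is the probability that all root labels are susceptible at time $t$, given $X(0)=x$.

We use two variants. Applying the rule on repeated labels separately within two trees gives the product of the one-root probabilities. Dropping the rule, for one root $u$ and $x=0$, gives $1-F_u(t)$, because the backward equation is then the mean-field equation.

It follows that $F_u$, $e_u$ and $\Sigma_{uv}$ are expectations of $[-1,1]$-valued functions of the labeled forest and its birth order. These functions do not depend on $B$ or $t$. The function for $e_u$ vanishes unless a label in $V$ repeats. The function for $\Sigma_{uv}$ vanishes unless the two trees share a label in $V$.

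### D.2 Proof of Lemma 1

Put $z=1-e^{-\Lambda t}$. The probability of exactly $j$ births is $(1-z)z^j$ with one root, and $(j+1)(1-z)^2z^j$ with two. Given $j$, the law of the labeled forest does not depend on $t$, and the law of its shape does not depend on $B$.

It therefore suffices to prove each bound conditionally on a shape with $j$ births, with $C$ replaced by a polynomial in $j$. The resulting series converge uniformly on compact subsets of $\{|z|<1\}$, which supplies $\Omega$.

*Bounds for one network.* Two specified particles in different trees have the same label in $V$ with probability $(K^l)_{uv}$, where $l$ is the sum of their depths. For $u\ne v$, this is at most $1/\Delta$, and its sum over $v$ is at most $1$. Two distinct specified particles in one tree likewise have the same label in $V$ with probability at most $1/\Delta$. A union bound over pairs gives the first line of the lemma.

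*Differences.* The probability of a labeling is a product of $j$ transition probabilities. Change these from network $0$ to network $1$ one at a time. The absolute difference of the two products is at most a sum of $j$ weights. In each weight, one *marked* birth uses the absolute difference of the two kernels, and all other births use probability kernels. From a label $a\in V$, the marked kernel has weight at most $|H_{aw}|$ at $w\in V$ and total weight at most $\rho_a$. From $*$ or $\dagger$, it vanishes.

Fix the marked birth and a pair of particles required to have the same label in $V$. Summing out the particles that are not ancestors of these three contributes a factor of $1$; here a particle counts as its own ancestor. Below, $\Pi,\Pi',\Pi''$ denote possibly empty products of the matrices $B^0/\Lambda$ and $B^1/\Lambda$. Each has operator norm at most $1$.

Suppose first that there are two roots. Identifying the chosen pair creates a path between the roots. If the marked birth lies on this path, the matrix of weights indexed by $(u,v)$ is entrywise at most $\Pi|H|\Pi'$. This has Frobenius norm at most $\delta$.

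If the marked birth lies on a side branch, the matrix is at most $\Pi\operatorname{diag}(y)\Pi'$, where $y=\Pi''\rho$. Since $u\ne v$, we may assume that $\Pi$ and $\Pi'$ are not both empty. For either network,
$$
\|K\operatorname{diag}(y)\|_F^2=\sum_ay_a^2\sum_wK_{wa}^2\le\frac{\|\rho\|^2}\Delta\le2\delta^2,
$$
and the same holds for $\operatorname{diag}(y)K$. In both cases the Frobenius norm is at most $\sqrt2\,\delta$. Summing over the at most $j(j+2)^2$ choices proves the bound for $\Sigma^1-\Sigma^0$.

With one root, identifying the chosen pair creates a cycle through their last common ancestor. Suppose that the marked birth lies on this cycle or on a branch leaving it. The weight vector is then at most a product $\Pi$ applied to the diagonal of a matrix of one of the two preceding forms. Its norm is at most $\sqrt2\,\delta$.

Otherwise the cycle contributes at most $1/\Delta$, and the weight vector is at most $\Pi\rho/\Delta$. Its norm is again at most $\sqrt2\,\delta$. This proves the bound for $e^1-e^0$.

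For $F^1-F^0$ there is no chosen pair. Each weight vector is at most $\Pi\rho$, whose norm is at most $\delta\sqrt{2\Delta}$.

Finally, $\mathbb EX_u(t)=t+O(t^2)$, and $\mathbb EX_u(t)X_v(t)=(1+B_{uv})t^2+O(t^3)$ for $u\ne v$. This gives the expansion at zero. ∎

### D.3 Proof of Lemma 2

(i) Only the matching clock needs an argument. The real bounds follow from
$$
1-e^{-t}\le p_i(t)\le1-e^{-\Lambda t},\qquad e^{-\Lambda t}\le p_i'(t)\le\Lambda .
$$
Also $\sigma(0)=0$ and $\sigma'(0)=1$.

By Cauchy's estimates, there is a fixed convex neighborhood $\Omega_1\subset\Omega$ of $[0,\Lambda T]$ on which $\operatorname{Re}p_1'\ge c$ and the bounds of Lemma 1 also hold for derivatives. On $\Omega_1$ we have $|p_1(s)-p_1(s')|\ge c|s-s'|$. So $p_1$ is injective there, and its image contains discs of a fixed radius around the points of $p_0([0,T])$.

Thus $\sigma$ extends to a holomorphic map from a fixed convex neighborhood $\Omega_2\subset\Omega_1$ of $[0,T]$ into $\Omega_1$. On $\Omega_2$,
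$$
c|\sigma(t)-t|\le|p_0(t)-p_1(t)|\le\|m^1(t)-m^0(t)\|/\sqrt n\le C\delta\sqrt{\Delta/n}.
$$

(ii) Combine this with Lemma 1 and the derivative bounds. On $\Omega_2$ we obtain
$$
\|e^1\circ\sigma-e^0\|\le C\delta,\qquad \|\mu\|\le C\delta\sqrt\Delta,\qquad \|\Sigma^1\circ\sigma-\Sigma^0\|_F\le C\delta .
$$
For example, the time shift contributes at most $C\sqrt{n/\Delta}\cdot\delta\sqrt{\Delta/n}$ to the last norm. The first bound is the first claim of (ii). Cauchy's estimate applied to the second bound, together with (1), gives the other claim.

(iii) By Lemma 1 and $\sigma'(0)=1$, we have $g(t)=\delta^2t^2+O(t^3)$. The last bound in (ii) gives $|g|\le C\delta^2$ on $\Omega_2$. So $f(t)=g(t)/(\delta^2t^2)$ is holomorphic on $\Omega_2$, with $|f|\le C$ and $f(0)=1$.

Transfer $f$ to the unit disc by a conformal map fixing $0$. The interval $[0,T]$ corresponds to a subset of a disc of fixed radius $r<1$. By Jensen's formula, $f$ has at most $N(M,T)$ zeros in the disc of radius $r'=(1+r)/2$.

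Divide $f$ by the Blaschke product of these zeros for the disc of radius $r'$. The quotient $\tilde f$ has no zeros in that disc, is bounded by $C$, and satisfies $|\tilde f(0)|\ge1$. Harnack's inequality for $\log(C/|\tilde f|)$ gives $|\tilde f|\ge c$ on the disc of radius $r$.

The conformal map is Lipschitz on the disc of radius $r'$. At $t\in[0,T]$, each Blaschke factor therefore has modulus at least $c$ times the distance from $t$ to the corresponding zero in $\Omega_2$. Take $\mathcal T$ to be the set of real parts of these zeros.

(iv) The mean-field times $s_0,s_1$ are at most $T$. Since $|e_u|\le C/\Delta$, we have $|t-s_0|\le C(1+L)/\sqrt\Delta$. Part (ii) then gives $\|\mu(t)-\mu(s_0)\|\le C(1+L)\delta$.

The coordinates of $\mu(s_0)$ sum to zero. By (ii), those of $F^1(\sigma(s_0))$ therefore sum to within $C\delta\sqrt n$ of $k$. Hence $|\sigma(s_0)-s_1|\le C\delta/\sqrt n$, and so $\|F^1(\sigma(s_0))-F^1(s_1)\|\le C\delta$. Altogether,
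$$
\|\mu(t)-F^1(s_1)+F^0(s_0)\|\le C(1+L)\delta,
$$
which proves the comparison. ∎

### D.4 Proof of Lemma 3

Let $\nabla_v$ denote the change in a function of $x$ when $x_v$ is set to $1$. For an initial state $x$ and a time $s\le\Lambda T$, define
$$
J_{av}=\nabla_v\,\mathbb E_xX_a(s),\qquad \Gamma_{v,ab}=\nabla_v\operatorname{Cov}_x(X_a(s),X_b(s))\quad(a\ne b).
$$

In the branching representation, changing $x_v$ matters only if the label $v$ appears. Thus $|J_{av}|\le(e^{sB})_{av}$, and $J$ has bounded absolute row and column sums.

Similarly, $|\Gamma_{v,ab}|$ is at most twice the probability that the trees from $a$ and $b$ share a label in $V$ and contain the label $v$. Its sum over $v$ is at most twice the expected number of particles.

To bound the sum over $(a,b)$, fix a shape with $j$ births, the matching pair, and the particle labeled $v$. Identifying the pair joins the two trees into one. Since $K$ is symmetric and substochastic, summing over all the other labels, including both root labels, gives at most $1$. There are at most $(j+2)^3$ choices, and $j$ has bounded moments.

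Both sums of $|\Gamma|$ are therefore bounded. By the Schur test,
$$
\sum_v\langle H,\Gamma_v\rangle^2\le C\delta^2,\qquad |\langle H,\Gamma_v\rangle|\le C. \tag{14}
$$

For a function $f$, let $d_v(s)$ be the jump that the martingale $\mathbb E[f(X(t))\mid X(s)]$ would make if $v$ were infected at time $s$. Suppose that $|\theta d_v|\le C$ always. The exponential martingale and Cauchy–Schwarz give
$$
\mathbb Ee^{\theta(f(X(t))-\mathbb Ef(X(t)))}\le\Bigl(\mathbb E\exp\Bigl\{C\theta^2\int_0^t\sum_vd_v(s)^2\,ds\Bigr\}\Bigr)^{1/2}. \tag{15}
$$

*First inequality.* For $f(x)=a^\top x$ we have $d=J^\top a$. So (15) proves the claim when $\|a\|_\infty\le1$. In general, the coordinates with $|a_v|>1$ contribute at most $\|a\|^2$ to $a^\top Z$, and the preceding case handles the others.

*Second inequality.* Let $G$ be an independent standard Gaussian vector. Since $\|H\|_{\rm op}\le2M$, for $0\le\theta\le c$ we have
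$$
\mathbb Ee^{\theta\|HZ\|^2}=\mathbb Ee^{\sqrt{2\theta}\,G^\top HZ}\le\mathbb Ee^{C\theta\|HG\|^2}\le e^{C\theta\delta^2}.
$$

*Third inequality.* Take $f=Z^\top HZ$ and $y_s=\mathbb E[Z\mid X(s)]$. Let $J_v$ be the $v$th column of $J$, with $J$ and $\Gamma$ evaluated at the state $X(s)$ and time $t-s$. Then
$$
d_v=2J_v^\top Hy_s+J_v^\top HJ_v+\langle H,\Gamma_v\rangle .
$$
These jumps are bounded. By (14) and $\|J^\top HJ\|_F\le C\delta$,
$$
\sum_vd_v^2\le C\bigl(\|Hy_s\|^2+\delta^2\bigr).
$$
Insert this into (15). Apply Jensen's inequality, first to the time integral and then to the conditional expectation defining $y_s$. The right side of (15) is then at most $e^{C\theta^2\delta^2}\bigl(\mathbb Ee^{C\theta^2\|HZ\|^2}\bigr)^{1/2}$. The second inequality completes the proof. ∎
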